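# Minimax experimental design for sparse direct effects in multivariate regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian chain graph model, a matrix $\Psi$ holds the direct effects of $p$ covariates on $q$ outcomes, and the residual precision matrix $\Omega$ is a nuisance. We determine, up to logarithmic factors, how well the best experiment on $n$ units can estimate $\Psi$. We assume that $\Psi$ has bounded operator norm and at most $s\le\min(p,q)$ nonzero entries, that $\Omega$ is well conditioned with at most $t$ edges, and that each covariate has bounded mean square. If treatments must lie in a subspace of dimension $h\ge n$ fixed in advance, the minimax squared Frobenius error is
$$\min\Big\{s,\ \frac sn+\frac{\min(t,\,s^2/n)}{h}\Big\},$$
even for randomized and sequential experiments. The case $h=n$ gives the rate of the best fixed design, which most Gaussian designs attain. When $\Omega$ may be dense, a small average error per effect requires order $\sqrt s$ units under every fixed design, and also under independent standard Gaussian treatments. If half of the randomized units are instead left untreated, order $\log(pq)$ units suffice, and a LASSO achieves this.

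## 1 Introduction

### 1.1 Motivation: perturbing a microbial community

Suppose a laboratory can dose $n$ cultures with mixtures of $p$ compounds and then measure $q$ taxa. A compound that acts on one taxon also shifts the taxa that interact with it, so marginal responses do not reveal its targets. The interaction network may be far too large to learn from $n$ cultures. How should the mixtures be chosen, and how many cultures are needed?

### 1.2 The cost of the residual graph

The Gaussian chain graph model for this problem is
$$y\mid x\sim N(\Omega^{-1}\Psi^\top x,\ \Omega^{-1}).\tag{1}$$
The $p\times q$ matrix $\Psi$ contains the direct effects. We write $\Sigma=\Omega^{-1}$, and $B=\Psi\Sigma$ for the marginal effects. Let $s$ bound the number of direct effects and $t$ the number of edges in the graph of $\Omega$.

Shen, Solís-Lemus and Deshpande (2022) placed spike-and-slab LASSO priors on $\Psi$ and $\Omega$. For fixed designs with restricted eigenvalues bounded below, they obtained the squared contraction rate $\max\{p,q,s,t\}\log(\max\{p,q\})/n$, provided this tends to zero. They drew two informal conclusions: that $\Psi$ is no easier to learn than $\Omega$, and that a clever design cannot in general help with $\Psi$.

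Upper bounds cannot settle either claim. Doing so requires the minimax risk for $\Psi$ alone, optimized over experiments.

### 1.3 Our contributions

We find that risk, up to logarithmic factors, when the spectra are bounded, $s\le\min(p,q)$, and the covariates have bounded mean square.

For fixed designs, the second conclusion is right: no design improves on a typical Gaussian one by more than logarithmic factors. The first is right only up to a point. The residual graph adds $t/n$ to the risk until $t$ reaches $s^2/n$, and further edges cost nothing.

For randomized experiments, both conclusions fail. The cost of the residual graph is inversely proportional to the dimension spanned by the treatments that *could* have been assigned. It can therefore be made negligible without adding units. For unrestricted $\Omega$, the number of units needed for a small constant error per effect has the following order.

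| | No controls | Half of the units are controls |
|---|---|---|
| Any fixed design | at least $\sqrt s$ | at least $\sqrt s$ |
| Independent $N(0,I_p)$ treatments | at least $\sqrt s$ | at most $\log(pq)$ |

Section 2 reviews related work, and Section 3 defines the experiments and estimators. Section 4 states the results, and Section 5 describes what remains open. All proofs are in the Supplementary Materials.

## 2 Background

### 2.1 Direct effects and related graphical models

Yuan and Zhang (2014) estimated $(\Psi,\Omega)$ by penalized likelihood. Their squared error has order $(s+t+q)\log(p+q)/n$ once $n$ exceeds a multiple of the numerator. Liu et al. (2015) and Ma, Lu and Liu (2017) estimated sparse links between two groups of variables without assuming sparsity within groups. For Gaussian data, the latter obtained squared error $s^2\log(p+q)/n$, under an $\ell_1$ bound and with $s$ below a small power of $n$. These guarantees concern observational data and require $s<n$. Our design effects appear when $s>n$.

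Shen and Solís-Lemus (2021) studied design in model (1) with $\Omega$ as the target. Using Laplace approximations, they found that design is irrelevant under some priors and has limited value under others.

### 2.2 Randomization & minimax theory

Minimax arguments for randomization are classical (Wu, 1981). Brown (1990) and Robins and Ritov (1997) showed that conditioning on an ancillary design can be costly. In compressed sensing, guarantees that hold for all signals at once can be much more expensive than guarantees for each fixed signal (Cohen, Dahmen and DeVore, 2009). Chen et al. (2026) separate these two models for variable selection.

Our separation has the same origin, and Proposition 1 uses a trace argument like that of Cohen et al. Here, however, the target is exactly sparse and the obstruction comes from the nuisance. The rate without controls is related to the $\sqrt p/n$ barrier for estimating the noise level in dense regression (Dicker, 2014; Verzelen and Gassiat, 2018).

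## 3 Introducing the experiments and estimators

### 3.1 Experiments and their dimension

An *experiment* chooses $x_1,\dots,x_n\in\mathbb R^p$ and observes responses from (1). Each $x_i$ may depend on external randomness and on earlier responses. We stack the observations as the rows of $X$ and $Y$.

An experiment has *dimension at most $h$* if all $x_i$ lie in one nonrandom subspace of dimension at most $h$. A *fixed design* is a nonrandom $X$, so it has dimension at most $n$. A *control* is a unit with $x_i=0$.

### 3.2 Estimation with controls

With $n_0$ controls and $n_1=n-n_0$ treated units, put
$$\hat\Sigma=\frac1{n_0}\sum_{\text{controls}}y_iy_i^\top,\qquad \hat B=\frac1{n_1}\sum_{\text{treated}}x_iy_i^\top .$$
For a positive semidefinite $Q$, usually the second moment of the treatments, we minimize
$$f_Q(\Psi)=\tfrac12\operatorname{tr}(\Psi^\top Q\Psi\hat\Sigma)-\langle\Psi,\hat B\rangle\tag{2}$$
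over sparse matrices. When $Q=I$, the rows decouple. This suggests the convex programs
$$\hat\psi_j\in\arg\min_{\|\psi\|\le\kappa}\Big\{\tfrac12\psi^\top\hat\Sigma\psi-\hat B_{j\cdot}\psi+\lambda\|\psi\|_1\Big\}\tag{3}$$
for the rows $\psi_j$ of $\Psi$, where $\kappa$ bounds $\|\Psi\|$. Each has the structure of direct sparse discriminant analysis (Cai and Liu, 2011). Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

### 3.3 Estimation without controls

Without controls we use either maximum likelihood or the loss
$$f(\Psi)=\tfrac14\|X\Psi Y^\top-Y\Psi^\top X^\top\|_F^2-(n-1)\langle X\Psi,Y\rangle.\tag{4}$$
This is score matching (Hyvärinen, 2005; Mardia, Kent and Laha, 2016) along rotations of the sample. These preserve $Y^\top Y$ and so eliminate $\Omega$. Zhao, Cai and Li (2014) use a related estimating equation for differences of precision matrices.

## 4 Minimax theory of direct effects

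### 4.1 Proof strategy

For the lower bound, we perturb $\Psi$ and cancel the resulting change in the mean by perturbing $\Omega$. The cancellation is exact on the whole treatment subspace, so only the residuals carry information. The natural cancelling perturbation is small but dense. The main work is to replace it by a sparse one that still cancels exactly and is no easier to detect. We then condition on all but one column, as in Cai and Zhou (2012), and reduce to a Gaussian sequence model.

For the upper bounds, we compare the truth with each candidate in a finite net. One of the optimal experiments comes from derandomizing a fully random one, following an idea of Newman (1991).

### 4.2 Optimal rates

Fix $\kappa\ge2$, let $n\ge2$, and put $L=\log(2npq)$. The positive constants $c$ and $C$ depend only on $\kappa$ and may change from line to line.

- **A1** (Bounded spectra) $\|\Psi\|\le\kappa$, and the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$.
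- **A2** (Sparsity) $\Psi$ has at most $s$ nonzero entries, where $1\le s\le\min(p,q)$. The matrix $\Omega$ has at most $t$ nonzero entries above the diagonal.
- **A3** (Dose budget) $\mathbb E\sum_ix_{ij}^2\le2n$ for every $j$ and every parameter value.

The *minimax risk* of an experiment is $\inf_{\hat\Psi}\sup\mathbb E\|\hat\Psi-\Psi\|_F^2$, with the supremum over parameters satisfying A1 and A2. Let $R_h$ be its infimum over experiments of dimension at most $h$ that satisfy A3. We call $\Omega$ *unrestricted* when $t=q(q-1)/2$. Define
$$\rho_h=\min\Big\{s,\ \frac sn+\frac{\min(t,\,s^2/n)}h\Big\}.$$

**Theorem 1 (Optimal experiments).** Under A1–A3, for every integer $h\ge n$,
$$cL^{-2}\rho_h\le R_h\le CL^2\rho_h .$$
For $h=n$, a fixed design attains the upper bound.

Thus $\rho_n$ is the rate of the best fixed design. The rate $s/n$, which one would have with $\Omega$ known, is reached once $h\ge\min(s,nt/s)$. When the second term of $\rho_h$ dominates, the constructions behind the lower bound do not use A3, so larger doses do not help.

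The lower bound rests on the following lemma. Here $I(\cdot\,;\cdot)$ is mutual information and $\|w\|_0$ counts nonzero entries.

**Lemma 1 (Sparse replacement).** Let $0<\nu\le h\le m$, and let $P$ be an orthogonal projection on $\mathbb R^m$ of rank at most $h$. Let $\gamma$ be a random vector with $\mathbb E\gamma\gamma^\top\preceq I_m/m$. There is a random vector $w$, coupled with $\gamma$, such that $Pw=P\gamma$ and
$$\mathbb E\|w\|_0\le Ch\log(2m),\qquad \mathbb Eww^\top\preceq\frac CmI_m,\qquad I(\gamma;\sqrt\nu\,w+\xi)\le\frac{C\nu h}m,$$
where $\xi\sim N(0,I_m)$ is independent of $(\gamma,w)$.

The information bound has the order that the dense vector $P\gamma$ itself would give.

The optimal fixed design needs no special structure.

**Theorem 2 (Typical fixed designs).** Assume A1 and A2, and let $X$ have independent $N(0,1)$ entries. With probability at least $1-C/n$, the realized $X$, regarded as a fixed design, has minimax risk at most $CL^2\rho_n$.

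Next, let $\mathcal E(n_0)$ be the experiment with $0\le n_0\le n/2$ controls and $n-n_0$ independent $N(0,I_p)$ treatments. It has full dimension, but that alone is not enough.

**Theorem 3 (The value of controls).** Assume A1 and A2 with $\Omega$ unrestricted. The minimax risk of $\mathcal E(n_0)$ lies between $c\varrho$ and $CL^2\varrho$, where
$$\varrho=\frac sn+\frac{s}{1+n_0+n^2/s}.$$

The upper bounds in Theorems 1–3 use exhaustive search. The next two results give a lower bound without logarithms and an efficient estimator.

**Proposition 1.** Assume A1 and A2 with $\Omega$ unrestricted. Every experiment of dimension at most $h$, whatever its doses, has minimax risk at least $cs\min\{1,s/(nh)\}$.

**Proposition 2.** Assume A1 and run $\mathcal E(n_0)$ with $n_0\ge CL$. Take $\lambda=C\sqrt{L/n_0}$ in (3), for a large enough $C$. With probability at least $1-C/n$,
$$\|\hat\psi_j-\psi_j\|^2\le C\|\psi_j\|_0\,L/n_0\quad\text{for all }j.$$

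**Corollary 1 (Sample size).** Assume A1 and A2 with $\Omega$ unrestricted, and let $0<\varepsilon\le c$. Minimax risk at most $\varepsilon s$ requires $n\ge c\sqrt{s/\varepsilon}$ under every fixed design and under $\mathcal E(0)$. Under $\mathcal E(\lfloor n/2\rfloor)$ with $n\ge CL/\varepsilon$, estimator (3) has squared error at most $\varepsilon s$ with probability at least $1-C/n$.

The corollary follows from Proposition 1 with $h=n$, Theorem 3 and Proposition 2.

To see why both ingredients matter, consider the equation $\Psi\Sigma=B$. Randomization makes $\hat B$ unbiased for $B$, however dense $B$ is. Controls do the same for $\Sigma$, which among treated units is confounded with $B^\top B$. With both estimates in hand, each row of $\Psi$ is an ordinary sparse problem.

## 5 Discussion

Under A1–A3, the best achievable accuracy for direct effects depends on treatments that were never applied. This is a worst-case phenomenon. For each fixed design, some well-conditioned residual network masks the direct effects. No single network can do so for most draws of a sufficiently rich randomized design with controls.

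Replicates can play the role of controls. Taking sums and differences turns two units treated with $x$ into one control and one unit treated with $\sqrt2\,x$.

Several questions remain. We have not found the exact logarithmic factors or treated $s>\min(p,q)$. We give a polynomial-time guarantee only for $\mathcal E(n_0)$ with $n_0\ge CL$. Finally, Theorem 3 concerns unrestricted $\Omega$, and we do not know the rate of $\mathcal E(0)$ for general $t$.

# Supplementary Materials

Section S1 proves Proposition 1, Lemma 1 and the lower bound of Theorem 1. Section S2 proves all upper bounds. Section S3 proves the lower bound of Theorem 3. In each lower-bound construction, unused covariates have no effects and unused outcomes are independent standard normal variables.

## S1 Lower bounds for experiments of bounded dimension

We repeatedly use that mutual information is at most the average Kullback–Leibler (KL) divergence of the conditional laws from any fixed law.

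### S1.1 Estimating random signs

**Lemma S1.** Let $\gamma$ have exactly $d$ nonzero entries, equal to $\pm d^{-1/2}$, with signs independent and uniform given the support. If $I(\gamma;\text{data})\le d/32$, then every estimator has $\mathbb E\|\hat\gamma-\gamma\|^2\ge1/2$.

*Proof.* By projection, assume $\|\hat\gamma\|\le1$. For fixed $a$ with $\|a\|\le1$, we have $\mathbb Ee^{\theta\langle a,\gamma\rangle}\le e^{\theta^2/(2d)}$. The Donsker–Varadhan inequality gives $\theta\,\mathbb E\langle\hat\gamma,\gamma\rangle\le d/32+\theta^2/(2d)$. Taking $\theta=d/4$ yields $\mathbb E\langle\hat\gamma,\gamma\rangle\le1/4$. Now expand the square. ∎

### S1.2 Proof of Proposition 1

Restrict the treatment subspace to its first $s$ coordinates, and let $P$ be the orthogonal projection onto the resulting subspace of $\mathbb R^s$. Let $D$ be diagonal with independent uniform signs. For $b\le1/4$, put
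$$\Psi=I_s+bD,\qquad \Omega=I_s+b(PD+DP-PDP).$$
The matrix in parentheses equals $D-(I-P)D(I-P)$, so its norm is at most 2 and A1 holds.

Since $\Omega P=\Psi^\top P$, the mean response to any allowed treatment is the vector of its first $s$ coordinates, whatever $D$ is. The data are therefore a function of the experimenter's randomness and of $n$ independent $N(0,\Omega^{-1})$ residuals. Also $\|\Omega-I\|_F^2\le2b^2\operatorname{tr}P\le2b^2h$. Comparing the residuals with standard normal ones gives $I(D;\text{data})\le Cnhb^2$.

Take $b^2=c\min\{1,s/(nh)\}$. Lemma S1 with $d=s$ bounds the risk below by $b^2s/2$. ∎

### S1.3 Proof of Lemma 1

We iterate Maurey's random sparsification (Pisier, 1981), using leverage scores in the sampling probabilities as in Drineas et al. (2006). A second term in those probabilities keeps the randomized entries below the noise level.

Put $J=\lceil\log_2m\rceil$, $\nu_j=2^{j+1}\nu$ and $g^0=P\gamma$. For $j=0,\dots,J-1$, let
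$$\pi^j_l=\min\big\{1,\ 8P_{ll}+\sqrt{\nu_j}\,|g^j_l|\big\}.$$
Independently over $l$, set $w^j_l=g^j_l/\pi^j_l$ with probability $\pi^j_l$, and $w^j_l=0$ otherwise. Then put $g^{j+1}=P(g^j-w^j)$.

Finally, let $w^J$ be a basic optimal solution of the linear program $\min\{\|u\|_1:Pu=g^J\}$. It has at most $h$ nonzero entries, and $\|w^J\|_1\le\|g^J\|_1$. Set $w=\sum_{j=0}^Jw^j$. For $j<J$ we have $Pw^j=g^j-g^{j+1}$, so $Pw=P\gamma$.

*Second moments.* We claim that
$$\mathbb Eg^jg^{j\top}\preceq8^{-j}P/m.\tag{S1}$$
This holds for $j=0$. Given the past, the coordinates of $w^j-g^j$ are independent and centered, with variances
$$(g^j_l)^2(1/\pi^j_l-1)\le(g^j_l)^2/(8P_{ll}).$$
Coordinates with $P_{ll}=0$ vanish identically. So (S1) at stage $j$ gives $\mathbb E(w^j-g^j)(w^j-g^j)^\top\preceq8^{-j-1}I/m$, which gives (S1) at stage $j+1$.

It follows that $\mathbb E\|g^j\|^2\le8^{-j}h/m$, and that $\mathbb Ew^jw^{j\top}\preceq2\cdot8^{-j}I/m$ for $j<J$. Moreover,
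$$\mathbb E\|w^J\|^2\le m\,\mathbb E\|g^J\|^2\le8^{-J}h\le m^{-2}.$$
Minkowski's inequality now yields $\mathbb Eww^\top\preceq CI/m$.

*Sparsity.* For $j<J$,
$$\mathbb E\|w^j\|_0\le8h+\sqrt{\nu_j}\,\mathbb E\|g^j\|_1\le8h+\sqrt{\nu_j8^{-j}h}\le10h.$$
Hence $\mathbb E\|w\|_0\le10hJ+h$.

*Information.* Let $z^j=\sqrt{\nu_j}\,w^j+\xi^j$ for $0\le j\le J$, with independent standard normal $\xi^j$. The sum $\sum_j\sqrt{\nu/\nu_j}\,z^j$ equals $\sqrt\nu\,w$ plus Gaussian noise of variance less than 1. So it suffices to bound the information in $(z^j)_j$. By the chain rule and convexity,
$$I(\gamma;z^0,\dots,z^J)\le\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z^j\mid g^j)\,\|\,N(0,I)\big).$$

For $j<J$, the coordinates of $z^j$ given $g^j$ are independent. Coordinate $l$ has law $(1-\pi)N(0,1)+\pi N(a,1)$, where $\pi=\pi^j_l$ and $\pi a=\sqrt{\nu_j}\,g^j_l$. If $\pi=1$, its divergence is $\nu_j(g^j_l)^2/2$. If $0<\pi<1$, then $|a|\le1$, and its KL divergence is at most its $\chi^2$ divergence,
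$$\pi^2(e^{a^2}-1)\le2\nu_j(g^j_l)^2.$$
Stage $j<J$ thus contributes at most $4^{1-j}\nu h/m$. The last stage contributes at most $\nu_J\mathbb E\|w^J\|^2/2\le\nu h/m$. Summing proves the lemma. ∎

### S1.4 Proof of the lower bound in Theorem 1

**The term $s/n$.** Take $\Omega=I$ and $\Psi=n^{-1/2}\operatorname{diag}(\sigma)$ with $\sigma\in\{0,1\}^s$. By the chain rule and A3, changing $\sigma_j$ gives KL divergence $\mathbb E\sum_ix_{ij}^2/(2n)\le1$. Assouad's lemma gives risk at least $cs/n$.

It remains to prove the bound $cL^{-2}\mu$, where $\mu=\min\{s,t/h,s^2/(nh)\}$. We may assume $\mu\ge C_1L^2s/n$ for a large constant $C_1$, chosen last. Then
$$s\ge C_1L^2h\ge C_1L^2n,\qquad t/h\ge C_1L^2.\tag{S2}$$

**Exact cancellation.** Let $m=\lfloor s/2\rfloor$. Let $P$ project $\mathbb R^m$ onto the restriction of the treatment subspace to its first $m$ coordinates. For $k\le m$ and $m\times k$ matrices with $PW=P\Gamma$, put
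$$\Psi=\begin{pmatrix}I_m&\epsilon\Gamma\end{pmatrix},\qquad \Omega=\begin{pmatrix}I_m&\epsilon W\\ \epsilon W^\top&I_k\end{pmatrix}.\tag{S3}$$
If $x=Px$, then $\Omega(x^\top,0)^\top=\Psi^\top x$. So the mean response does not depend on $(\Gamma,W)$. As in Section S1.2, it suffices to consider estimators based on $n$ independent $N(0,\Omega^{-1})$ residuals.

**The prior.** We choose absolute constants $C_2\ge10$, $C_3$ and $C_4$ in that order. Put
$$\epsilon=\frac1{2(\sqrt{C_3L}+C_2)},\qquad \nu=400\epsilon^2n,$$
$$d=\Big\lceil C_4\Big(\frac{nh}s+L\Big)\Big\rceil,\qquad k=\Big\lfloor\min\Big\{\frac md,\frac t{C_2hL}\Big\}\Big\rfloor .$$
By (S2), we have $\nu\le n\le h\le m$, $d\le m$ and $k\ge1$. Hence $k\ge c\mu/L$.

Let $\gamma$ be as in Lemma S1, with a uniformly random support in $\{1,\dots,m\}$. Then $\mathbb E\gamma\gamma^\top=I/m$. Let $w$ be given by Lemma 1, and draw $k$ independent copies $(\gamma_i,w_i)$.

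Call a pair *good* if $\|w_i\|\le C_2$ and $\|w_i\|_0\le C_2hL$. By Markov's inequality, this has probability at least $0.99$ for large $C_2$. The $i$th columns of $\Gamma$ and $W$ are $\gamma_i$ and $w_i$ if the pair is good, and zero otherwise. If $\epsilon\max(\|\Gamma\|,\|W\|)>1/2$, reset both matrices to zero.

The resulting parameter (S3) satisfies A1. It has at most $m+kd\le s$ direct effects and at most $kC_2hL\le t$ edges.

For independent positive semidefinite $m\times m$ matrices $A_i$ of norm at most $R$, Theorem 5.1.1 of Tropp (2015) gives
$$\mathbb E\Big\|\sum_iA_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EA_i\Big\|+R\log m.$$
Fix $i$, and let $\Gamma_{-i},W_{-i}$ consist of the other columns before any reset. For large $C_3$, the event $\max(\|\Gamma_{-i}\|^2,\|W_{-i}\|^2)\le C_3L$ has probability at least $0.98$. Condition on values of the other pairs in this event. Then no reset occurs, whatever $(\gamma_i,w_i)$ is.

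**Reduction to a sequence model.** If pair $i$ is good, let $\tau\in[1/2,2]$ be the residual variance of outcome $m+i$. Otherwise let $\tau=1$. Given $(\gamma_i,w_i)$, draw independently
$$v\sim N(0,\tau I_n),\qquad z\sim N(\sqrt\nu\,w_i,I_m).$$

Suppose the pair is good, and regard $v$ as the $n$ residuals of outcome $m+i$. Delete that outcome's row and column from $\Omega$, and let $S$ be the inverse of what remains. Then $S\preceq2I$, and $S$ does not depend on $w_i$. Given $v$, the other residuals of unit $a$ have law
$$N\big(-\epsilon v_aS(w_i^\top,0)^\top,\ S\big).$$
After whitening and stacking, they have law $N(Aw_i,I)$. Here $A$ is determined by $v$ and $S$, and $\|A\|^2\le2\epsilon^2\|v\|^2$.

If $\|v\|^2\le200n$, then $\|A\|^2\le\nu$. The stacked residuals can then be simulated as $Az/\sqrt\nu$ plus independent $N(0,I-AA^\top/\nu)$ noise. Thus $(z,v)$ simulates the data exactly on the event that the pair is good and $\|v\|^2\le200n$. By Markov's inequality, this event has probability at least $0.98$.

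**Conclusion.** Since $v$ depends on $(\gamma_i,z)$ only through $\tau$,
$$I(\gamma_i;z,v)\le I(\gamma_i;z)+I(\tau;v)\le C\nu h/m+CL.$$
For the last term, compare $N(0,\tau I_n)$ with the uniform mixture over a grid of variances of spacing $1/n$. For large $C_4$, the right side is at most $d/32$.

Take any estimator of the $i$th column of $\Gamma$, project it onto the unit ball, and apply it to the simulated data, returning zero if $\|v\|^2>200n$. By Lemma S1, its risk for $\gamma_i$ is at least $1/2$. The loss is at most 4, so its conditional risk on the real data is at least $1/2-0.08$.

Removing the conditioning and summing over $i$, the Bayes risk for $\Psi$ is at least $0.4\,\epsilon^2k\ge c\mu/L^2$. ∎

## S2 Upper bounds

The zero estimator has risk at most $\kappa^2s$. This proves the upper bounds of Theorems 1–3 when $n\le CL$, so we assume $n\ge CL$.

### S2.1 Preliminaries

**Quadratic polynomials.** Let $Z$ be a polynomial of degree at most two in a standard Gaussian vector, whose quadratic part has operator norm at most $b$. Diagonalizing and computing the Gaussian integral gives
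$$\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le\theta^2\operatorname{Var}Z\qquad\text{for }|\theta|\le1/(4b).\tag{S4}$$
If also $\operatorname{Var}Z\le b\,\mathbb EZ$, the choice $\theta=-1/(4b)$ gives
$$\mathbb P(Z\le0)\le\exp\{-\mathbb EZ/(8b)\}.\tag{S5}$$

**Nets.** Put $\delta=(2npq)^{-5}$. Let $\mathcal N$ be a $\delta$-net, in Frobenius norm, of the allowed matrices $\Psi$, with $\log|\mathcal N|\le CsL$.

Call an outcome *active* if it has a direct effect or a residual edge. The set $A$ of active outcomes has size at most $s+2t$. The *active part* $(A,\Psi_{\cdot A},\Omega_{AA})$ determines $\Psi$ and $B$. Let $\mathcal M$ contain a $\delta$-net of the active parts for each $A$, with $\log|\mathcal M|\le C(s+t)L$.

Our estimators select from one of these nets, so their loss is at most $4\kappa^2s$. Moving the truth to its nearest net point changes the law of the data by at most $C(n+\mathbb E\|X\|_F^2)\delta^2$ in KL divergence. Whenever $\mathbb E\|X\|_F^2\le n^2p$, Pinsker's inequality shows that the risk changes by at most $Cs/n$. We may therefore assume that the truth is in the net.

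For a candidate $\Psi'$, write $\Delta=\Psi'-\Psi$. Suppose each of $K$ candidates fits at least as well as the truth with probability at most $\exp\{-(\|\Delta\|_F^2-a)/b\}$, where $a\ge0$. A union bound and integration give
$$\mathbb E\|\hat\Psi-\Psi\|_F^2\le a+b(1+\log K).\tag{S6}$$

**Gaussian matrices.** Let $H$ be $h\times p$ with independent $N(0,1)$ entries. Let $\mathcal F$ be a finite family of matrices of operator norm at most $2\kappa^2$. With probability at least $1-2/n$,
$$\|HF\|_F^2\ge\tfrac h2\|F\|_F^2-C\log(n|\mathcal F|)\quad\text{for all }F\in\mathcal F,\tag{S7}$$
$$\|H_{\cdot J}\|^2\le C(h+sL)\quad\text{for all }|J|\le2s.\tag{S8}$$
For (S7), apply (S4) with a small negative constant $\theta$, using $\operatorname{Var}\|HF\|_F^2\le Ch\|F\|_F^2$. For (S8), take a union bound in $\mathbb P(\|H_{\cdot J}\|>\sqrt h+\sqrt{|J|}+u)\le e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

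### S2.2 The term $s^2/(nh)$ in Theorem 1

Use $1\le n_0\le n/2$ controls and independent $N(0,Q)$ treatments, and minimize $f_Q$ over $\mathcal N$. Put $U=Q^{1/2}\Psi\Sigma^{1/2}$ and $V=Q^{1/2}\Delta\Sigma^{1/2}$. In terms of independent standard normal vectors $g_i$ and $\xi_i$, the difference $Z=f_Q(\Psi')-f_Q(\Psi)$ is
$$Z=\frac1{n_0}\sum_{\text{controls}}\Big(\tfrac12\|Vg_i\|^2+\langle Vg_i,Ug_i\rangle\Big)-\frac1{n_1}\sum_{\text{treated}}\xi_i^\top V(U^\top\xi_i+g_i).$$
Its mean is $\|V\|_F^2/2$. Let $T\ge\max(1,\|U\|^2,\|V\|^2)$. The variance of $Z$ is at most $CT\|V\|_F^2/n_0$, and its quadratic part has norm at most $CT/n_0$. By (S5),
$$\mathbb P(Z\le0)\le\exp(-cn_0\|V\|_F^2/T).\tag{S9}$$

Take $n_0=\lfloor n/2\rfloor$. Fix a matrix $H$ that satisfies (S7) for $\mathcal F=\mathcal N-\mathcal N$, satisfies (S8), and has squared column norms at most $2h$. Such a matrix exists because $h\ge CL$. With $Q=H^\top H/h$, the experiment has dimension at most $h$ and satisfies A3.

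We may take $T=C(1+sL/h)$, and we have $\|V\|_F^2\ge c\|\Delta\|_F^2-CsL/h$. By (S6) and (S9), the risk is at most
$$C\Big(\frac{sL}n+\frac{s^2L^2}{nh}\Big).\tag{S10}$$

For a fixed design, choose $H$ with $n_1$ rows, use those rows as the treatments, and put $Q=H^\top H/n_1$. The treated average in $Z$ is then $N(\langle V,U\rangle,\|V\|_F^2/n_1)$. So (S9) still holds, and (S10) follows with $h=n$.

### S2.3 The term $t/h$ in Theorem 1

Again let $n_0=\lfloor n/2\rfloor$, but now minimize $f_I$ over $\mathcal N$. For a fixed $n_1\times p$ treatment matrix $X$, put $\hat Q=X^\top X/n_1$ and
$$\eta(X,B)=\max_{\Delta\in\mathcal N-\mathcal N}\Big\{|\langle\Delta,(\hat Q-I)B\rangle|+|\langle\Delta,(\hat Q-I)\Delta\rangle|-\frac{\|\Delta\|_F^2}{4\kappa}\Big\}.$$
Note that $\eta\ge0$. The difference $Z=f_I(\Psi')-f_I(\Psi)$ satisfies
$$\mathbb EZ=\tfrac12\|\Delta\Sigma^{1/2}\|_F^2-\langle\Delta,(\hat Q-I)B\rangle,\qquad \operatorname{Var}Z\le\frac Cn\big(\|\Delta\|_F^2+\langle\Delta,\hat Q\Delta\rangle\big).$$
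Its quadratic part has norm at most $C/n$. If $\|\Delta\|_F^2\ge8\kappa\eta$, then $\mathbb EZ\ge\|\Delta\|_F^2/(8\kappa)$ and $\langle\Delta,\hat Q\Delta\rangle\le2\|\Delta\|_F^2$. By (S5) and (S6), the risk under $X$ is at most
$$8\kappa\,\eta(X,B)+CsL/n.\tag{S11}$$

Now fix $B$ and let $X$ be standard Gaussian. Each of the four forms $\pm\langle\Delta,(\hat Q-I)B\rangle\pm\langle\Delta,(\hat Q-I)\Delta\rangle$ is centered. It has variance at most $C\|\Delta\|_F^2/n$ and quadratic part of norm at most $C/n$. For a small enough $c$, (S4) gives
$$\mathbb E\,e^{cn\eta(X,B)}\le4|\mathcal N|^2.$$

Draw $N=\lfloor h/n\rfloor$ independent matrices $X^1,\dots,X^N$. By Markov's inequality and a union bound, with probability at least $3/4$,
$$\frac1N\sum_{a=1}^N\eta(X^a,B)\le\frac{CsL}n+\frac{C(s+t)L}{nN}\tag{S12}$$
for every $B$ arising from $\mathcal M$. With probability at least $3/4$, we also have $N^{-1}\sum_a\|X^a_{\cdot j}\|^2\le2n_1$ for all $j$. Fix matrices with both properties. The left side of (S12) is then $Cp\sqrt s$-Lipschitz in $B$, so (S12) extends to every allowed $B$.

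The experiment picks one of $X^1,\dots,X^N$ uniformly at random. It satisfies A3, has dimension at most $Nn_1\le h$, and is a fixed design when $h=n$. By (S11) and (S12), its risk is at most $CL(s/n+t/h)$. Together with (S10) and the zero estimator, this completes the proof of Theorem 1. ∎

### S2.4 Proof of Theorem 2

Let $\mathcal F$ consist of $\mathcal N-\mathcal N$ together with the differences $B'-B$ arising from $\mathcal M$. Apply (S7) to each of these two families separately, and (S8), with $H=X$. These bounds and $\|X\|_F^2\le n^2p$ hold with probability at least $1-C/n$. Fix such an $X$.

**A bound that is free of $t$.** Minimize (4) over $\mathcal N$. Put $U=X\Psi\Sigma^{1/2}$ and $V=X\Delta\Sigma^{1/2}$, so that $Y=(U+G)\Sigma^{1/2}$ with $G$ standard Gaussian. By (S8), $\max(n,\|U\|^2,\|V\|^2)\le T:=C(n+sL)$.

Write $[A]=A-A^\top$ and $E=[VU^\top]$. Since $[UU^\top]=0$, the difference $Z=f(\Psi')-f(\Psi)$ is
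$$Z=\tfrac14\|E+[VG^\top]\|_F^2+\tfrac12\langle[UG^\top],E+[VG^\top]\rangle-(n-1)\langle V,U+G\rangle .$$
Direct calculation gives $\mathbb E\langle[UG^\top],[VG^\top]\rangle=2(n-1)\langle U,V\rangle$. Hence
$$\mathbb EZ=\tfrac14\|E\|_F^2+\tfrac{n-1}2\|V\|_F^2.$$

The maps $G\mapsto[UG^\top]$ and $G\mapsto[VG^\top]$ have norm at most $2\sqrt T$. The second has squared Hilbert–Schmidt norm $2(n-1)\|V\|_F^2$. So the quadratic part of $Z$ has norm at most $CT$ and variance at most $CTn\|V\|_F^2$. The linear part has variance at most $C(T\|E\|_F^2+n^2\|V\|_F^2)$.

Thus $\operatorname{Var}Z\le CT\,\mathbb EZ$, and (S5) gives $\mathbb P(Z\le0)\le\exp(-cn\|X\Delta\|_F^2/T)$. By (S6) and (S7), the risk is at most $C(sL/n+s^2L^2/n^2)$.

**A bound of order $(s+t)L/n$.** Maximize the likelihood over active parts in $\mathcal M$ and over the precisions, in $[1/\kappa,\kappa]$, of the inactive outcomes.

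Suppose a candidate with active set $A'$ does at least as well as the true active part. The factors outside $A\cup A'$ cancel. So the candidate's maximized likelihood for the outcomes in $A\cup A'$ is at least their true likelihood.

Round its fitted precisions on $A\setminus A'$ down to a geometric grid of ratio $1+1/n$. Each rounding costs a factor of at most $e^{1/2}$. Hence one of at most $(Cn)^{s+2t}$ fixed parameters $(\Psi',\Omega')$, agreeing with the truth outside $A\cup A'$, has likelihood ratio at least $e^{-(s+2t)/2}$.

Under A1, the formula for the Hellinger affinity of two Gaussian laws bounds the expected square root of each such ratio by
$$\exp\{-cn\|\Omega'-\Omega\|_F^2-c\|X(B'-B)\|_F^2\}.$$
Now use (S7) and $\|\Delta\|_F\le\kappa\|B'-B\|_F+\kappa^2\|\Omega'-\Omega\|_F$. By Markov's inequality, the candidate does at least as well as the truth with probability at most $\exp\{C(s+t)L-cn\|\Delta\|_F^2\}$. By (S6), the risk is at most $C(s+t)L/n$.

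Taking the best of these two estimators and zero proves the theorem. ∎

### S2.5 The upper bound in Theorem 3 and Proposition 2

For $n_0\ge1$, (S9) with $Q=I$ and (S6) give risk at most $CsL/n_0$. Applying the first estimator of Section S2.4 to the treated units gives $C(sL/n+s^2L^2/n^2)$, since the exceptional designs contribute at most $Cs/n$. The minimum of these two bounds and $\kappa^2s$ is at most $CL^2\varrho$.

For Proposition 2, each entry of $\Psi\hat\Sigma-\hat B$ is a centered Gaussian quadratic form with variance and operator norm at most $C/n_0$. By (S4), all entries are at most $C\sqrt{L/n_0}$ in absolute value with probability at least $1-1/n$.

By Theorem 1 of Raskutti, Wainwright and Yu (2010), with probability at least $1-Ce^{-cn_0}$,
$$\|\hat\Sigma^{1/2}u\|\ge\tfrac14\|\Sigma^{1/2}u\|-9\sqrt{\kappa\log q/n_0}\,\|u\|_1\quad\text{for all }u.$$
For $\|u\|\le2\kappa$, this implies $u^\top\hat\Sigma u\ge c\|u\|^2-C\sqrt{L/n_0}\,\|u\|_1$.

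Put $u=\hat\psi_j-\psi_j$. For $\lambda$ a large enough multiple of $\sqrt{L/n_0}$, optimality in (3) gives
$$c\|u\|^2\le\lambda\big(\|u\|_1+\|\psi_j\|_1-\|\hat\psi_j\|_1\big)\le2\lambda\sqrt{\|\psi_j\|_0}\,\|u\|.$$
This proves Proposition 2. ∎

## S3 The lower bound in Theorem 3

Section S1.4 gives the term $s/n$, which suffices when $s=1$. Let $m=\lfloor s/2\rfloor\ge1$. For a small constant $\epsilon$, put
$$b^2=\epsilon^2\min\{1,\ n_0^{-1/2},\ \sqrt m/n\},$$
omitting the middle term if $n_0=0$. It is enough to prove that the risk is at least $cmb^4$.

**The prior.** Let $W$ be $m\times m$ with independent uniform entries $\pm m^{-1/2}$. Choose an absolute constant $C_0$ with $\mathbb P(\|W\|\le C_0-1)\ge1/2$, and replace $W$ by zero if $\|W\|>C_0$. Draw $\sigma$ uniformly from $\{0,1\}^m$. Put $A=bW\operatorname{diag}(\sigma)$, $\Lambda=I-b^2\operatorname{diag}(\sigma)$ and
$$\Psi=\begin{pmatrix}I&0\\0&\Lambda^{-1}\end{pmatrix},\qquad\Sigma=\begin{pmatrix}I&A\\A^\top&\Lambda\end{pmatrix}.$$
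For small $\epsilon$, A1 and A2 hold. Changing $\sigma_i$ changes one entry of $\Psi$ by at least $b^2$.

Fix $i$, and condition on $\sigma_{-i}$ and on the other columns $W_{-i}$ before replacement. With probability at least $1/2$ we have $\|W_{-i}\|\le C_0-1$, and then no replacement occurs. Work on this event.

Let $P_0$ be the law of the data when $\sigma_i=0$. Let $P_w$ be the law when $\sigma_i=1$ and the $i$th column of $W$ is $w$, and put $\bar P=\mathbb E_wP_w$. We show that $\int\bar P^2/P_0\le C$.

**Covariances.** Split the covariates as $(x,z)$ and the outcomes as $(u,v)$, in blocks of size $m$. For a treated unit, put $\xi=u-x$ and $\zeta=v-z$. With residuals $(e_u,e_v)\sim N(0,\Sigma)$,
$$\xi=A\Lambda^{-1}z+e_u,\qquad\zeta=A^\top x+e_v .$$
Both $x$ and $z$ have identity covariance. The remaining nonzero covariance blocks are
$$\operatorname{Cov}(x,\zeta)=\operatorname{Cov}(\xi,\zeta)=A,\qquad\operatorname{Cov}(\xi,z)=A\Lambda^{-1},$$
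$$\operatorname{Cov}(\xi)=I+A\Lambda^{-2}A^\top,\qquad\operatorname{Cov}(\zeta)=\Lambda+A^\top A.$$

In particular, $(z_i,\zeta_i)\sim N(0,I_2)$ under both hypotheses. Under $P_0$, this pair is independent of the other coordinates. Under $P_w$, its covariances with them are linear in $bw$, and their covariance matrix increases by $aa^\top$, where $a$ is their covariance with $z_i$.

For a control, $v_i$ is standard normal and independent of the other outcomes under $P_0$. Under $P_w$, it has variance $1-b^2$ and covariance $bw$ with $u$. Nothing else changes.

Now whiten the other coordinates under $P_0$. For either kind of unit, the covariance under $P_w$ becomes $I+\Delta_w$, where
$$\Delta_w=\begin{pmatrix}I&0\\0&U_w\end{pmatrix}M\begin{pmatrix}I&0\\0&U_w\end{pmatrix}^{\!\top},\qquad M=\begin{pmatrix}M_1&I\\I&M_2\end{pmatrix}.$$
For treated units, $M_1=0$ and $M_2=\operatorname{diag}(1,0)$. For controls, $M_1=-b^2$ and $M_2=0$. The matrix $U_w$ has at most two columns, each of the form $bGw$ for a fixed $G$ with $\|G\|\le C$.

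**The second moment.** By Gaussian integration, each unit contributes a factor $\det(I-\Delta_w\Delta_{w'})^{-1/2}$ to $\int P_wP_{w'}/P_0$. With $O=U_w^\top U_{w'}$,
$$\det(I-\Delta_w\Delta_{w'})=\det\big(I-M\operatorname{diag}(I,O)\,M\operatorname{diag}(I,O^\top)\big).$$
The right side is a polynomial in the entries of $O$ with bounded coefficients, and it equals $\det(I-M_1^2)$ at $O=0$. Since $\|M_1\|$ and $\|O\|$ are at most $C\epsilon^2$, the factor is at most $\exp(C\|M_1\|^2+C\|O\|)$.

Multiplying over units gives
$$\int\frac{P_wP_{w'}}{P_0}\le\exp\Big(Cn_0b^4+Cnb^2\max_{l\le5}|w^\top G_lw'|\Big)$$
for fixed matrices with $\|G_l\|\le C$. Given $w'$, each $w^\top G_lw'$ is sub-Gaussian with variance proxy $C/m$. Averaging over independent $w$ and $w'$,
$$\int\bar P^2/P_0\le10\exp(Cn_0b^4+Cn^2b^4/m)\le C.$$

By the inequalities of Le Cam and Hölder,
$$\int\min(P_0,\bar P)\ge\frac12\Big(\int\sqrt{P_0\bar P}\Big)^2\ge\frac1{2\int\bar P^2/P_0}\ge c.$$
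So the Bayes risk for the entry determined by $\sigma_i$ is at least $cb^4$. Summing over $i$ gives
$$cmb^4\ge\frac{cs}{1+n_0+n^2/s}.\qquad∎$$
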